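# Causal versus Clairvoyant HVAC Control with Markov Chains Fitted from $D$ Days: A Sharp Threshold at Comfort-Band Factor $D$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stochastic HVAC policies can be trained on time-dependent Markov chains fitted from $D$ recorded days and then compared with a clairvoyant optimum. We ask how much wider a comfort band a causal controller needs to compete with that benchmark, in the worst case over the records and their heat loads. We use a linear sensible-heat model with a hard comfort band, chiller and fan costs, no limits on load or cooling rates, and an initial chain level drawn from the records. *First*, for every fixed thermal network, the cost ratio stays bounded as the number $T$ of stages per day grows if and only if the band is widened by a factor of at least $D$. *Second*, for a single lossless thermal node, the factor needed to reach any fixed ratio above one is $\Theta(\min\{D,\ln T,\ln D+\ln\ln T\})$, and its supremum over $T$ is $D+O(\ln D)$. *Third*, for the same node, replaying the recorded days requires only $\Theta(\ln\min\{D,T\})$. Fitting a Markov chain can therefore increase the required factor exponentially.**

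***Index Terms*—HVAC systems, Markov decision process (MDP), fitted Markov chains, perfect information, prophet inequalities, resource augmentation.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $D$, $T$ | Number of recorded days; number of stages per day |
| $\xi_t$, $w_t$, $u_t$ | Chain level, heat load and heat removed at stage $t$ |
| $x_t$, $x_t^a$ | Heat contents of all thermal nodes; heat content of the air |
| $k$ | Factor by which the comfort band is widened |
| $p$, $\eta$, $\chi$ | Fan exponent; chiller coefficient; bound on the tariff |
| $J_k$ | Optimal expected causal cost with band factor $k$ |
| $u^*$, $J^*$ | Clairvoyant schedule with band factor 1; its expected cost |

## I. INTRODUCTION

Yang, Hu and Spanos [1] fit time-dependent Markov chains to 43 days of weather and learn an HVAC policy from paths generated by these chains. The policy costs 6.5% to 12.9% more than a benchmark that knows the future. They explain the difference by discretization and limited sampling.

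Such a comparison also measures the value of foresight, which no learning method can recover. A clairvoyant precools only before the loads that actually arrive, whereas a causal controller must be ready for every path of the chain. Those paths include combinations of recorded days that never occurred. This paper asks how much extra comfort range compensates for the lack of foresight, and how the answer depends on the number of recorded days.

### A. Literature

The closest work falls into three groups.

*i) Perfect-information benchmarks.* Information relaxations bound the suboptimality of a policy on a given instance [2], and have recently been applied to air conditioning [3]. Li *et al.* [4] study a price of causality in resource procurement. Lifshits and Setterqvist [5] compare causal and clairvoyant energy for following a Wiener process within a band.

*ii) Online storage control.* Competitive algorithms are known for buying energy into a store at unknown prices [6], [7]. Their guarantees depend on the price range. With a cubic fan law, the range of marginal costs grows without bound as the time step shrinks.

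*iii) Resource augmentation.* A doubled buffer lets an online regulator match the optimal offline delay jitter [8], and extra buffer space also helps online energy minimization [9]. In the single-choice prophet inequality with independent values, $\Theta(\log\log(1/\varepsilon))$ copies of an instance are needed to recover a fraction $1-\varepsilon$ of the prophet's value [10].

These results do not treat chains estimated from finitely many trajectories. We know of no earlier result that relates the augmentation needed for such chains to the number of trajectories.

### B. Our Contributions

We work with the linear, rate-unconstrained model of Section II, and all bounds are worst-case. *First*, we locate the exact threshold $k=D$ for a ratio bounded in $T$, for every fixed thermal network (Theorem 1). *Second*, for a single lossless node, we determine the required band factor up to constants for all $D\ge2$ and $T\ge3$ (Theorem 2). *Third*, for that node we prove an exponential separation between fitting a chain and replaying the data (Theorem 3).

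Several tools are borrowed. Scaling the mean of an optimal solution to cover the worst case is an idea of Bertsimas and Goyal [11]. Price thresholds tied to the storage level, and virtual stores, appear in [7]. Hinge costs are used to analyze taut strings in [12]. Our doubly exponential recursion follows the layered induction of [13].

Section II states the problem. Section III gives the controllers and the theorems, Section IV the hard instances, and Section V the conclusion. The proofs are in the appendices.

## II. THE PROBLEM

### A. HVAC System

We keep the sensible-heat balance and the cost structure of [1, (2), (3), (8), (9)], and use the removed heat as the control. Humidity and actuator limits are omitted, and comfort is an interval of air temperature. Heat is measured from the lower comfort limit. One unit takes the air across the nominal band.

### B. MDP

*1) System Dynamics:* For $t=1,\dots,T$,

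$$x_t=(\mathrm{Id}+G/T)\,x_{t-1}+(w_t-u_t)\,\mathbf e,\qquad x_0=0, \tag{1}$$

where $\mathbf e$ is the unit vector of the air node. The fixed matrix $G$ describes exchange with walls and losses through the envelope. It has nonnegative off-diagonal entries and nonpositive column sums. We put $g=\max|G_{ij}|$ and assume $T\ge g$, so that $\mathrm{Id}+G/T\ge0$ entrywise. The case $G=0$ is a single lossless node.

*2) Fitted Chain:* The data are $D$ sequences of $T$ levels from a finite set. Let $N_t(i)$ count the days at level $i$ at stage $t$, and let $N_t(i,j)$ count those that then move to $j$. We use the transition estimator of [1, Sec. IV-A] and draw the initial level from the data:

$$\Pr(\xi_1=i)=\frac{N_1(i)}{D},\qquad \Pr(\xi_{t+1}=j\mid\xi_t=i)=\frac{N_t(i,j)}{N_t(i)}.$$

The load is $w_t=\ell_t(\xi_t)$, where the maps $\ell_t\ge0$ are arbitrary.

*3) Objective Function:* The stage cost is

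$$F_t(u)=c_tf(u),\qquad f(u)=\eta u+T^{p-1}u^p,$$

with $p>1$, $\eta\ge0$ and a known tariff $1\le c_t\le\chi$. The second term is the energy of a fan running at rate $Tu$ for time $1/T$. The fan law in [1] has $p=3$. All our bounds are uniform over tariffs.

*4) Constraints:* A schedule has band factor $k\ge1$ if $u_t\ge0$ and $0\le x_t^a\le k$ for all $t$, almost surely.

*5) Optimization Problem:* A causal policy chooses $u_t$ as a function of $\xi_1,\dots,\xi_t$. By convexity, randomization does not help. Let $J_k$ be the least expected cost of a causal policy with band factor $k$. The clairvoyant schedule $u^*$ minimizes the cost on each whole path with band factor 1, and has expected cost $J^*$. Define

$$R(k,D,T)=\sup J_k/J^*,$$

where the supremum is over data sets and load maps with $J^*>0$. For a target ratio $r>1$, let $k^*(D,T)$ be the least integer $k\ge1$ with $R(k,D,T)\le r$.

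## III. LAYERED COOLING CONTROL

The controllers in this section are for $G=0$. They divide the heat in the air among virtual stores. The applied cooling is the sum of the amounts removed from these stores.

*Notations:* For an interval $I$ of stages, write $v(I)=\sum_{t\in I}v_t$, $C_I(v)=\sum_{t\in I}F_t(v_t)$ and $J^*(I)=\mathbb E\,C_I(u^*)$. Put $\bar u_t=\mathbb Eu_t^*$ and

$$\pi(n)=nf(1/n)=\eta+(T/n)^{p-1},\qquad \lambda_t(\theta)=\min\{u\ge0:F_t'(u)\ge\theta\}.$$

Thus $\pi(n)$ is the cost, at unit tariff, of removing one unit evenly over $n$ stages, and $\lambda_t(\theta)$ is the cooling available at marginal price $\theta$. Fix $\varepsilon\in(0,1/2]$.

The first component is a thermostat that accepts a higher marginal price as its store fills.

---
**Algorithm 1** Staircase Store

1. **Input:** an interval $I$, a price $0<\pi\le\pi(|I|)$ and a range $A\ge1$.
2. Set $\theta_i=\varepsilon\pi(1+\varepsilon)^i$, $M=\lceil\ln(A/\varepsilon)/\ln(1+\varepsilon)\rceil$ and capacity $K_0=M+4$.
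3. Set $\mu_{0,t}=\mu_{1,t}=\mu_{2,t}=0$ and $\mu_{i+3,t}=\lambda_t(\theta_i)$ for $0\le i\le M$. Set $\mu_{K_0,t}=\lambda_t(\theta_M)$ and $\mu_{K_0+1,t}=\infty$.
4. Start empty. At each $t\in I$, choose the release $\hat v_t$ and the content $y_t=y_{t-1}+w_t-\hat v_t\in[0,K_0]$ so that
$$\hat v_t=\mu_{j,t}\ \text{ if } j-1<y_t<j,\qquad \hat v_t\in[\mu_{j,t},\mu_{j+1,t}]\ \text{ if } y_t=j.$$
5. Remove $v_t^0=\min\{\hat v_t,\max(\lambda_t(\theta_M),w_t-1)\}$, and pass on the *spill* $o_t^0=\hat v_t-v_t^0$.
---

Step 4 has a unique solution, since $y+\hat v$ increases continuously from 0 to $\infty$ along the staircase.

The second component adapts the price to the time of day and handles spills. A *tank* adds its input, removes as much heat as its rate and content permit, and spills whatever then exceeds its capacity. Choose $\Lambda$ such that

$$\Lambda\ge\max\{\chi(2(K_0+1)/\varepsilon)^p,\ 2(8D/\varepsilon)^p\}, \tag{2}$$

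where $K_0$ corresponds to $A=\Lambda^5$. Since $K_0=O(\ln\Lambda)$, we can take $\Lambda=O(D^p)$ and $K_0=O(\ln D)$, with constants depending on $p,\chi,\varepsilon$.

---
**Algorithm 2** Layered Control

1. **Blocks (off-line).** Call $I$ *light* if $J^*(I)\le\Lambda\pi(|I|)$. From the first uncovered stage, take the longest light interval. If there is none, take that stage alone as a *heavy* block. Repeat to obtain $I_1,I_2,\dots$.
2. **Prices (off-line).** Every block except a light last block is *regular* and has price $\pi_b=\pi(|I_b|)$. A light last block has price $\pi_b=\max\{\pi(T),J^*(I_b)/\Lambda\}$.
3. **Light blocks.** Run Algorithm 1 with $\pi=\pi_b$ and $A=\Lambda^5$. Set the final content aside, and remove it evenly during the next block if that block is regular.
4. **Heavy blocks.** Remove $w_t$ at once. Record $v_t^0=(w_t-1)_+$ and $o_t^0=0$.
5. **Spills.** Use one of two options throughout the day.
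   - *Option A:* Send $o^0$ to one tank of capacity $D$. Its rate is $D\bar u_t$, plus $D/|I_b|$ in a regular block $I_b$.
   - *Option B:* Use $q=1+\lceil\log_2\ln T\rceil$ tanks of capacity 2 in series. Tank $j$ receives $o^{j-1}$ and spills $o^j$. Its rate in $I_b$ is $2\rho_{j,t}$, where $\rho_{j,t}=\lambda_t(A_j\pi_b)$ and $A_j=\Lambda^{2^{j-1}+3}$.
---

***Theorem 1.*** *Fix $G,p,\eta,\chi$, an integer $D\ge2$ and a real number $k\ge1$.*

*(i) If $k\ge D$, then $R(k,D,T)\le D^p$ for every $T\ge g$.*

*(ii) If $k<D$, there is $\alpha>0$ such that $R(k,D,T)\ge T^\alpha$ for all large $T$. This holds already for two-level data in which no recorded day requires any cooling.*

***Theorem 2.*** *Let $G=0$ and fix $r>1$. For all $D\ge2$ and $T\ge3$,*

$$k^*(D,T)=\Theta\big(\min\{D,\ \ln T,\ \ln D+\ln\ln T\}\big).$$

*Moreover, $D\le\sup_Tk^*(D,T)\le D+O(\ln D)$. The constants depend only on $r,p,\eta,\chi$.*

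***Theorem 3.*** *In the setting of Theorem 2, replace the fitted chain by a uniformly chosen recorded day. Then the required band factor is $\Theta(\ln\min\{D,T\})$.*

The upper bounds are proved in **Appendix A** and the lower bounds in **Appendix B**.

**Remark 1.** *Theorem 1(i) uses only the inequality $w_t\le D\,\mathbb Ew_t$. It therefore also covers sums of nonnegative loads from separately fitted chains, such as weather and occupancy.*

**Remark 2.** *In [1], the airflow needed to remove a given amount of heat depends on the difference between room and supply temperatures. If this difference stays between fixed positive bounds, every cost changes by a bounded factor. The threshold $k=D$ is then unchanged.*

## IV. CASE STUDIES

The three cases are analytical. Each uses two levels, vacant and occupied, with no load when vacant.

### A. Case I: 43 Days and 48 Stages

Take the sizes used in [1], with $G=0$, $\eta=0$, $c_t=1$, $p=3$ and $k=1$. Every day has a unit load at stage 1, and one day has a second unit load at stage 48. We drop the common cost factor $T^2$.

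The clairvoyant cools only on the exceptional day, so $J^*=48^{-2}/43$. A causal controller removes some amount $z$ during the first 47 stages of every day, so

$$J_1=\min_{0\le z\le1}\Big\{\frac{z^3}{47^2}+\frac{(1-z)^3}{43}\Big\}=(47+\sqrt{43})^{-2}.$$

Hence $J_1/J^*>34$, with no discretization or sampling error.

### B. Case II: Persistent Occupancy

Take integers $m>k$ and $\nu\ge2$, and put $\gamma=\nu^{p-1}$. End the day with consecutive windows $W_1,\dots,W_m$ of lengths $|W_j|=\nu^{m-j}$. All days are vacant before $W_1$. Exactly the first $\lceil\gamma^{m-j}\rceil$ days are occupied during $W_j$. Occupancy produces a unit load at the first stage of each window and no other load.

A day that is vacant in one window stays vacant afterwards. The fitted chain therefore coincides with replay of the data.

**Proposition 1.** *If $G=0$, $T\ge\nu^m$ and $D\ge\gamma^m$, this instance satisfies*

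$$\frac{J_k}{J^*}\ge\frac{\gamma\,(1-k/m)^p}{2\chi(1+\eta)}.$$

### C. Case III: Recombined Days

Take integers $m,n\ge1$ and a number $s>0$ such that $K=ms$ satisfies

$$K/D+3s\le1. \tag{3}$$

For $j=1,\dots,m$, define

$$n_j=16^{j-1}n,\quad P_j=D^{-(n_1+\dots+n_j)},\quad H=2n_mP_m^{-1/(p-1)},\quad h_j=HP_j^{1/(p-1)}.$$

The day again ends with windows $W_1,\dots,W_m$ and is vacant before them. Window $W_j$ consists of $n_j$ pairs of stages followed by $\lceil h_j\rceil$ vacant stages. In the first stage of each pair, exactly one recorded day is occupied, with load $s/n_j$. In the second stage, all days are vacant.

We assign the occupied stages to the days cyclically. Each recorded day then has total load at most $K/D+\sum_js/n_j\le K/D+2s<1$, and so needs no cooling.

The fitted chain forgets the day at each vacant stage. It generates the small loads independently, each with probability $1/D$, and their total can reach $K$.

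**Proposition 2.** *Put $\beta=3+2/(p-1)$, $L=D^{\beta n_m}$ and $\delta=gDL/T$. If $L\le T$, $\delta\le s$ and $k+\delta<K$, then the windows fit in the day and*

$$\frac{J_k}{J^*}\ge\frac{D^{2n}}{3^p\chi(1+\eta s^{1-p})}\Big(1-\frac{k+\delta}{K}\Big)^p.$$

## V. CONCLUSION

In the model studied here, the number of days used to fit the chain is exactly the band factor at which the worst-case value of foresight becomes bounded in $T$. For a single lossless node, a further $O(\ln D)$ brings the causal cost within any fixed ratio $r>1$ of the clairvoyant cost. The linear dependence on $D$ comes from recombination, since replay needs only a logarithmic factor.

These results do not determine how much of the gap measured in [1] is due to foresight. The instances of Case III use short, intense loads and very fine time steps. Rate limits, humidity and the best constant at $k=D$ remain open.

## APPENDIX A
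## PROOFS OF THE UPPER BOUNDS

**Lemma 1.** *For a fitted chain and any nonnegative function $X$ of $(w_t,\dots,w_T)$, we have $\mathbb E[X\mid\xi_1,\dots,\xi_t]\le D\,\mathbb EX$. In particular, $w_t\le D\,\mathbb Ew_t$.*

*Proof.* Induction on $t$ gives $\Pr(\xi_t=i)=N_t(i)/D$, so every reachable level has probability at least $1/D$. Hence $\mathbb E[X\mid\xi_t=i]\le D\,\mathbb EX$. The Markov property completes the proof. □

### A. Proof of Theorem 1(i)

The mean clairvoyant state $\bar x_t$ obeys (1) with load $\mathbb Ew_t$ and control $\bar u_t$. It satisfies $\bar x_t\ge0$ and $\bar x_t^a\le1$.

Let the causal controller remove $D\bar u_t$, or all the heat in the air if that is less. By induction and Lemma 1, coordinatewise,

$$x_t=\big((\mathrm{Id}+G/T)x_{t-1}+(w_t-D\bar u_t)\mathbf e\big)_+\le D\bar x_t. \tag{4}$$

Thus $0\le x_t^a\le D$. By Jensen's inequality, the cost is at most $\sum_tF_t(D\bar u_t)\le D^p\sum_tF_t(\bar u_t)\le D^pJ^*$. □

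### B. The Staircase Store

For the rest of this appendix, $G=0$. Feasibility of $u^*$ gives

$$w(S)\le1+u^*(S)\quad\text{for every interval }S. \tag{5}$$

The definition of $\lambda_t$ gives

$$F_t(u)=\int_0^\infty(u-\lambda_t(\theta'))_+\,d\theta'\ \ge\ \theta\,(u-\lambda_t(\theta))_+, \tag{6}$$

and $F_t(u)\le\theta u$ whenever $u\le\lambda_t(\theta)$. For $z\ge1$ we have $F_t'(z/n)\le\chi pz^{p-1}\pi(n)$, so

$$\lambda_t(A\pi(n))\ge z/n\quad\text{if }A\ge\chi pz^{p-1}. \tag{7}$$

Write $\langle z\rangle=1+z$ for $z>0$ and $\langle0\rangle=0$. Then $\mathbb E\langle Z\rangle$ bounds both $\mathbb EZ$ and $\Pr(Z>0)$.

**Lemma 2.** *On every path, Algorithm 1 satisfies:*

*(a) $C_I(v^0)\le(1+2\varepsilon)C_I(u^*)$;*

*(b) $o_t^0\le\min\{1,w_t\}$, and $o_t^0>0$ implies $v_t^0\ge\lambda_t(A\pi)$;*

*(c) $\langle o^0(I)\rangle\le C_I(u^*)/(A\pi)$.*

*Proof.* Let $Q_v(\theta)=\sum_{t\in I}(v_t-\lambda_t(\theta))_+$. Fix $0\le i\le M$, and put $d=1$ if $i<M$ and $d=2$ if $i=M$.

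A stage with $\hat v_t>\lambda_t(\theta_i)$ has $y_t\ge i+2+d$. Take each maximal run of stages with $y_t>i+2$ that contains such a stage, and cut it after the last one. On the resulting interval $S$ we have $\hat v_t\ge\lambda_t(\theta_i)$, and the content rises by at least $d$. By (5),

$$\sum_{t\in S}(\hat v_t-\lambda_t(\theta_i))_+\le w(S)-d-\sum_{t\in S}\lambda_t(\theta_i)\le\sum_{t\in S}(u_t^*-\lambda_t(\theta_i))_+-(d-1).$$

Summing over these disjoint intervals yields

$$Q_{\hat v}(\theta_i)\le Q_{u^*}(\theta_i),\qquad\langle Q_{\hat v}(\theta_M)\rangle\le Q_{u^*}(\theta_M). \tag{8}$$

Since $o^0(I)\le Q_{\hat v}(\theta_M)$ and $\theta_M\ge A\pi$, part (c) follows from (6).

If $o_t^0>0$, the store is full, so $\hat v_t\le w_t$. Also $v_t^0=\max\{\lambda_t(\theta_M),w_t-1\}$ in this case. This proves (b).

For (a), a release is positive only when $y_t\ge2$. Hence

$$\hat v(I)\le(w(I)-2)_+\le(u^*(I)-1)_+\le C_I(u^*)/\pi.$$

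The last step uses Jensen's inequality and the bound $nf(z/n)\ge z\pi(n)$ for $z\ge1$.

For $\theta\ge\theta_M$ we have $Q_{v^0}(\theta)\le Q_{u^*}(\theta)$, because $w_t-1\le u_t^*$. Together with (6) and (8), this gives

$$C_I(v^0)\le\theta_0\hat v(I)+\sum_{i=0}^{M-1}(\theta_{i+1}-\theta_i)Q_{u^*}(\theta_i)+\int_{\theta_M}^\infty Q_{u^*}(\theta)\,d\theta.$$

The first term is at most $\varepsilon C_I(u^*)$. The function $Q_{u^*}$ is nonincreasing and $\theta_{i+1}-\theta_i=(1+\varepsilon)(\theta_i-\theta_{i-1})$. The other two terms therefore total at most $(1+\varepsilon)\int_0^\infty Q_{u^*}=(1+\varepsilon)C_I(u^*)$. □

### C. Steps 1–4 of Algorithm 2

For a nonnegative schedule, put $\|v\|=(\mathbb E\,C_{[1,T]}(v))^{1/p}$. Since $f(u)/u^p$ is nonincreasing, $f^{1/p}$ is subadditive. Minkowski's inequality then gives $\|v+v'\|\le\|v\|+\|v'\|$.

A heavy block has $\pi_b<J^*(I_b)/\Lambda$. A regular light block ceases to be light when the next stage $t$ is added. As $\pi(n)\le2^{p-1}\pi(n+1)$, it has $\pi_b\le2^{p-1}J^*(I_b\cup\{t\})/\Lambda$. Each stage is counted at most twice, so

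$$\sum_{b\text{ regular}}\pi_b\le2^pJ^*/\Lambda. \tag{9}$$

Let $\Lambda_0=\min\{\Lambda,J^*/\pi(T)\}$. Every block satisfies $\pi(T)\le\pi_b\le\pi(|I_b|)$, and a light last block satisfies $\Lambda_0\pi_b\le J^*$. Consequently,

$$J^*(I_b)\le\Lambda_0\pi_b\ \text{ for light blocks},\qquad\Lambda_0\sum_b\pi_b\le2^{p+1}J^*. \tag{10}$$

Lemma 2(a), together with $v_t^0\le u_t^*$ in heavy blocks, gives $\|v^0\|^p\le(1+2\varepsilon)J^*$.

Let $v'$ be the remaining cooling in Steps 3 and 4. It is at most $(K_0+1)/|I_b|$ per stage in regular blocks and is zero elsewhere. By (9) and (2),

$$\|v'\|^p\le\chi(K_0+1)^p\,2^pJ^*/\Lambda\le\varepsilon^pJ^*.$$

These steps hold at most $2K_0$ units of heat at any time. Define $\Phi_j=\max_b\mathbb E\langle o^j(I_b)\rangle$. Lemma 2(c) and (10) give

$$\Phi_0\le\Lambda_0\Lambda^{-5}\le\Lambda^{-4}. \tag{11}$$

Nothing in this subsection uses the Markov property. Below, $I_0$ denotes the empty block.

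### D. Option A

Since $o_t^0\le w_t$, the comparison (4) bounds the content of the tank by $D\bar x_t^a\le D$. The tank therefore never spills.

A regular block without input empties the tank. It is thus idle in $I_b$ unless a spill occurs in $I_{b-1}\cup I_b$, which has probability at most $2\Phi_0$. Its deterministic rate sequence has norm at most $2D(J^*)^{1/p}$, by Jensen's inequality, (9) and (2). Its expected cost is therefore at most $2\Phi_0(2D)^pJ^*\le\varepsilon^pJ^*$.

### E. Option B

A tank never spills more than its current input. Hence $o_t^j\le\min\{1,w_t\}$, and $o_t^j=0$ in heavy blocks. By (7) and (2), $\rho_j(I_b)\ge2$ in every regular block.

We also have $A_q\ge\chi pT^{p-1}$ and $\pi_b\ge\pi(T)\ge T^{1-p}\pi(1)$. So (7) gives $\rho_{q,t}\ge1$, and the last tank never spills.

**Lemma 3.** *For $1\le j\le q$, $\ \Phi_j\le4D\Lambda_0\Phi_{j-1}/A_j$.*

*Proof.* Fix a light block $I_b$. Let $U$ be the union of the light blocks among $I_{b-1}$ and $I_b$. Let $\sigma$ be the first stage of $U$ with $o_t^{j-1}>0$, or $\infty$ if there is none. This is a stopping time, and $\Pr(\sigma<\infty)\le2\Phi_{j-1}$.

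Consider the maximal runs of stages at whose ends tank $j$ is nonempty. Keep those containing a spill in $I_b$, cut each after its last such spill, and intersect it with $I_{b-1}\cup I_b$.

On each resulting interval $S$, the tank works at full rate and ends with content 2. Either it was empty before $S$, or $S$ contains $I_{b-1}$ and $\rho_j(S)\ge2$. In both cases, the heat balance gives

$$o^{j-1}(S)\ge o^j(S)+2+\rho_j(S).$$

Delete the leading stages of $S$ that have no input. This preserves the inequality and places $S$ inside $U\cap[\sigma,T]$. Since $o^{j-1}\le w$, we obtain $1+o^j(S)\le w(S)-1-\rho_j(S)$.

Let $X_\tau$ be the maximum of $\sum_S(w(S)-1-\rho_j(S))$ over all families of disjoint intervals in $U\cap[\tau,T]$, including the empty family. Set $X_\infty=0$. We have shown that $\langle o^j(I_b)\rangle\le X_\sigma$.

The variable $X_\tau$ is a nonnegative function of $(w_\tau,\dots,w_T)$. By (5), (6) and (10),

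$$\mathbb EX_\tau\le\mathbb E\sum_{t\in U}(u_t^*-\rho_{j,t})_+\le2\Lambda_0/A_j.$$

Applying Lemma 1 on each event $\{\sigma=\tau\}$ gives $\mathbb EX_\sigma\le2\Phi_{j-1}\cdot D\cdot2\Lambda_0/A_j$. □

Since $4D\Lambda_0\le\Lambda^2$, induction from (11) yields

$$\Phi_j\le\Lambda_0\Lambda^{-(2^j+j+4)},\qquad A_j\Phi_{j-1}\le\Lambda_0\Lambda^{-j}.$$

During $I_{b-1}$, tank $j$ either becomes empty or removes at least 2 units. Its content at the start of $I_b$ is therefore at most its input during $I_{b-1}$. So its cooling $v^j$ satisfies $\mathbb E\,v^j(I_b)\le2\Phi_{j-1}$.

In $I_b$ we also have $F_t(v_t^j)\le2^pF_t(v_t^j/2)\le2^{p-1}A_j\pi_bv_t^j$. By (10) and (2),

$$\|v^j\|^p\le2^pA_j\Phi_{j-1}\sum_b\pi_b\le2^{2p+1}\Lambda^{-j}J^*\le(\varepsilon2^{-j})^pJ^*.$$

The total cooling of the tanks thus has norm at most $\varepsilon(J^*)^{1/p}$.

### F. Upper Bounds in Theorems 2 and 3

Choose $\varepsilon$ with $(1+4\varepsilon)^p\le r$. Under either option, the triangle inequality bounds the total cost by $(1+4\varepsilon)^pJ^*$. Therefore

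$$k^*(D,T)\le2K_0+\min\{D,2q\},$$

which gives both $D+O(\ln D)$ and $O(\ln D+\ln\ln T)$.

For the bound $O(\ln T)$, run Algorithm 1 on the whole day with $\pi=\pi(T)$ and $A=\chi p(T/\varepsilon)^{p-1}$, and remove every spill at once. The capacity is $O(\ln T)$. By (7) and Lemma 2(b), $o_t^0\le\varepsilon v_t^0$. On every path, the cost is then at most $(1+\varepsilon)^p(1+2\varepsilon)\le r$ times the clairvoyant cost. This argument also applies to replay.

Finally, under replay every event of positive probability has probability at least $1/D$. By (11), a spill in any given block has probability at most $\Lambda^{-4}<1/D$. No spill occurs, so Steps 1–4 suffice, with band factor $2K_0=O(\ln D)$. □

## APPENDIX B
## PROOFS OF THE LOWER BOUNDS

**Lemma 4.** *Fix a path of the chain and disjoint windows $W_1,\dots,W_m$. Suppose that every schedule with band factor $k$ removes at least $\Delta>0$ in these windows on that path. Let $P_j$ be the probability of following the path through the end of $W_j$. If $P_j|W_j|^{1-p}\ge\omega$ for all $j$, then*

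$$J_k\ge T^{p-1}\omega\,m^{1-p}\Delta^p.$$

*Proof.* Let a causal policy remove $z_j$ in $W_j$ on the given path. It removes the same amount whenever the chain follows that path through $W_j$. By Jensen's inequality, its expected cost is at least

$$T^{p-1}\sum_jP_j|W_j|^{1-p}z_j^p\ge T^{p-1}\omega\,m^{1-p}\Big(\sum_jz_j\Big)^p.\qquad□$$

In both propositions we use the path on which every possible load occurs. The clairvoyant must also cool on this path, so $J^*>0$.

### A. Proof of Proposition 1

Here $P_j=\lceil\gamma^{m-j}\rceil/D$, so Lemma 4 applies with $\omega=1/D$ and $\Delta=m-k$.

The clairvoyant can remove load $j$ evenly over $W_j$ exactly when load $j+1$ will occur. Since $|W_j|\le T$ and $P_{j+1}\le2\gamma^{m-j-1}/D$,

$$J^*\le\chi(1+\eta)T^{p-1}\sum_{j<m}P_{j+1}|W_j|^{1-p}\le\frac{2m\chi(1+\eta)T^{p-1}}{\gamma D}.$$

Dividing the two bounds proves the claim. □

### B. Proof of Proposition 2

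*Length.* We have $h_j\ge2n_m$, so $|W_j|\le3h_j$. Also $P_j\ge D^{-2n_j}$. The total length of the windows is thus at most

$$3mH\le6n_m^2D^{2n_m/(p-1)}\le L.$$

Under any feasible schedule, all heat contents are nonnegative and sum to at most $K<D$. They are zero before $W_1$. The absolute contributions of the term $Gx_{t-1}/T$ to the air therefore sum to at most $\delta$.

*Causal cost.* Lemma 4 applies with $\omega=(3H)^{1-p}$ and $\Delta=K-k-\delta$.

*A clairvoyant schedule.* Let $Y_j\le s$ be the load in $W_j$, and put $Z_j=Y_j+\dots+Y_m$. If $Z_j>1-s$, remove $Y_j$ evenly during the last $\lceil h_j\rceil$ stages of $W_j$. Otherwise do not cool in $W_j$.

The cooled windows form an initial segment, and $s\le1/3$. For $G=0$, the air content therefore stays in $[0,1-s]$. For general $G$, truncate each removal at the heat available in the air. By induction over the stages, the content exceeds its lossless value by at most $\delta\le s$. The schedule is thus feasible.

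*Probability of cooling.* We use Hoeffding's inequality [14, Theorem 1] in the following form. For the mean $\bar X$ of $N$ independent Bernoulli variables with parameter $\mu\le1/2$, and for $z>0$,

$$\Pr(\bar X-\mu>z)\le e^{-Nz^2\psi(\mu)},\qquad\psi(\mu)=\frac{1}{1-2\mu}\ln\frac{1-\mu}{\mu},\quad\psi(1/2)=2.$$

We have $\psi(1/D)\ge\ln D$. This is clear for $D=2$. For $D\ge3$ it is equivalent to $D\ln\frac{D}{D-1}\le2\ln D$, whose left side is at most $3/2$.

If $Z_j>1-s$, then $j<m$, and (3) gives $Z_{j+1}>1-2s\ge\mathbb EZ_{j+1}+s$. Some $i\ge1$ must then satisfy $Y_{j+i}/s-1/D>2^{-i}$. Since $n_{j+i}=16^in_j$,

$$\Pr(Z_j>1-s)\le\sum_{i\ge1}D^{-4^in_j}\le2D^{-4n_j}\le2D^{-2n}P_j.$$

*Clairvoyant cost.* As $h_j\le T$, cooling in $W_j$ costs at most $\chi(1+\eta s^{1-p})T^{p-1}s^ph_j^{1-p}$. Using $P_jh_j^{1-p}=H^{1-p}$, we obtain

$$J^*\le2mD^{-2n}\chi(1+\eta s^{1-p})T^{p-1}s^pH^{1-p}.$$

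Dividing the causal bound by this one and using $ms=K$ proves the claim. □

### C. Proof of Theorem 1(ii)

Fix $K\in(k,D)$, and choose $m$ so large that $s=K/m$ satisfies (3). For large $T$, take the largest $n$ with $L\le\sqrt T$. Then $\delta\le gD/\sqrt T\to0$, and

$$D^{2n}\ge D^{-2}\,T^{1/(\beta16^{m-1})}.$$

Proposition 2 gives the claim for every $\alpha<1/(\beta16^{m-1})$. □

### D. Lower Bounds in Theorems 2 and 3

Below, $c,c_1,c_2$ are positive constants depending only on $r,p,\eta,\chi$.

Apply Proposition 1 with integer $k$ and $m=2k$. Choose the constant $\nu$ so that $\gamma>2^{p+1}\chi(1+\eta)r$. The ratio then exceeds $r$ whenever $\nu^{2k}\le T$ and $\gamma^{2k}\le D$. Hence

$$k^*(D,T)\ge c\ln\min\{D,T\}. \tag{12}$$

This instance is also a replay instance, so Theorem 3 is proved.

Next apply Proposition 2 with $G=0$, integer $k\le D/4$, $s=1/6$ and $m=12k$. Then $K=2k$ and (3) holds. Choose the constant $n$ so that $4^n>6^p\chi(1+6^{p-1}\eta)r$. The ratio exceeds $r$ whenever $\beta n16^{12k-1}\ln D\le\ln T$. Hence

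$$k^*(D,T)\ge\min\{D/4,\ c_1(\ln\ln T-\ln\ln D)-c_2\}. \tag{13}$$

If $D\ge T$, then (12) gives $k^*=\Omega(\ln T)$.

If $D<T$, then (12) gives $\ln D=O(k^*)$. By (13) and $k^*\ge1$, either $k^*\ge D/4$ or $\ln\ln T=O(k^*)$.

In all cases, $k^*=\Omega(\min\{D,\ln T,\ln D+\ln\ln T\})$. Finally, Theorem 1(ii) with $k=D-1$ gives $\sup_Tk^*(D,T)\ge D$. □
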